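# On Inexact Bregman Projections and the Smoothness of Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Summable computational errors do no harm to the method of successive projections in a Hilbert space. We determine the infinite dimensional reflexive Banach spaces in which the same can be achieved for Bregman projections by a suitable choice of the kernel. Here a kernel is an everywhere finite, totally convex, Fréchet differentiable function with bounded Bregman balls. Let $\varphi$ be a concave gauge. There is a kernel for which errors with $\sum\varphi(\varepsilon_n)<\infty$ leave the iterates of every consistent problem bounded if and only if the space has an equivalent norm with modulus of smoothness $O(t\varphi(t))$. Otherwise every kernel fails on three closed affine subspaces with a single common point, for almost every random order of the projections and suitably chosen errors. In particular, no kernel on $\ell^p$ or $L^p[0,1]$, $1<p<2$, tolerates summable errors, and some gauge can be tolerated exactly in the superreflexive spaces. If the kernel is strongly convex on bounded sets, then summable errors can make even alternating projections onto two affine subspaces unbounded, unless the space is isomorphic to a Hilbert space.

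*Keywords:* Bregman projection, total convexity, computational error, modulus of smoothness, superreflexivity, martingale

## 1. Introduction

Throughout the paper, $X$ is an infinite dimensional real reflexive Banach space. A convex Fréchet differentiable function $g:X\to\mathbb R$ generates the *Bregman distance*
$$D(y,x)=g(y)-g(x)-\langle g'(x),y-x\rangle .$$
It is *totally convex* if $\inf\{D(y,x):\|y-x\|=t\}>0$ for all $x\in X$ and $t>0$ (see [7]). We call $g$ a *kernel* if it is totally convex and all the Bregman balls $\{x:D(z,x)\le\alpha\}$ are bounded. For a kernel $g$ and a nonempty closed convex set $C$, the function $D(\cdot,x)$ has a unique minimizer $\Pi_Cx$ over $C$, the *Bregman projection* of $x$ onto $C$.

By a *gauge* we mean a concave increasing homeomorphism $\varphi$ of $[0,\infty)$ onto itself. Given closed convex sets $C_0,C_1,\dots$ with a common point, we say that $\{x_n\}$ is a *$\varphi$-orbit* for them if
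$$\sum_{n=0}^\infty\varphi\big(\|x_{n+1}-\Pi_{C_n}x_n\|\big)<\infty. \tag{1}$$
The choice $\varphi(t)=t$ describes summable errors, while $\varphi(t)=t^s$ with $0<s<1$ demands more accurate computation. We call $X$ *$\varphi$-smoothable* if it has an equivalent norm whose modulus of smoothness
$$\rho(t)=\sup\{\tfrac12(\|x+ty\|+\|x-ty\|)-1:\|x\|=\|y\|=1\}$$
satisfies $\rho(t)\le ct\varphi(t)$ on $(0,1]$ for some constant $c$.

Successive Bregman projections go back to [5] and underlie many feasibility and optimization algorithms (see, e.g., [1], [4], [7], [15]). Resmerita [24] proved that the projections associated with totally convex Fréchet differentiable functions are stable under Mosco perturbations of the set and, when the Bregman balls are bounded, continuous in the point. Her stated motivation was to understand how computational errors affect the algorithms built from these projections. Her results concern one projection at a time, and they apply in every reflexive space after renorming. The question is whether a good kernel also makes the whole iteration stable.

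In Hilbert spaces the answer is positive. Inexact orbits with summable errors are quasi-Fejér monotone [11], and convergence theorems for products of nonexpansive operators, such as that of [2], survive summable errors (cf. [10]). For Bregman methods, the results known to us give sufficient conditions: errors measured in the dual space or by relative criteria ([13], [15], [25]), or additional hypotheses on the operators or the sequences ([9], [21]). Moduli of continuity of single projections are studied in [18]. It was recently shown in [27] that mirror descent can amplify an initial perturbation exponentially. We know of no earlier result showing that the space itself imposes an accuracy requirement which no kernel can remove. The closest result in spirit is [26], where martingale inequalities determine the best regret attainable by mirror descent.

We prove that a kernel all of whose $\varphi$-orbits are bounded exists if and only if $X$ is $\varphi$-smoothable (Theorem 5.2). When $X$ is not $\varphi$-smoothable, every kernel fails on three fixed closed affine subspaces which meet in one point: an orbit started at that point becomes unbounded although the sum in (1) is as small as we please (Theorem 5.1). This characterizes superreflexivity and gives the exact exponents for the spaces $L^p$ (Corollaries 5.3 and 5.4).

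For a general kernel, the three subspaces are used in any order containing all finite words, as almost every random order does. We do not decide whether a cyclic order would suffice for every kernel. For summable errors and kernels which are strongly convex on bounded sets, two subspaces used alternately do suffice, and this leads to a characterization of Hilbert spaces (Theorem 5.5).

The sufficiency part, in Section 2, follows familiar lines. The main step is Proposition 3.2, which turns the absence of a smooth norm into a long chain of very small errors, all working against the same point. It uses the martingale approach to renorming due to Enflo [14] and Pisier [23]. In Section 4 the chain is realized by projections onto two or three affine subspaces. The reduction to three subspaces adapts a Hilbert space construction of Paszkiewicz [22] and of Kopecká and Müller [16] (see also [17]).

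## 2. Kernels which tolerate errors

A gauge is subadditive and satisfies $\varphi(\lambda t)\le\max\{1,\lambda\}\varphi(t)$. Hence condition (1) does not depend on the choice of an equivalent norm. Also, $\varphi(t)\ge\varphi(1)t$ on $[0,1]$.

We use the following standard properties of a kernel $g$ (see [7], [24]). The derivative $g'$ is strictly monotone and norm-to-norm continuous. If $D(y_n,x)\to0$, then $y_n\to x$ [24, Proposition 2.2]. For all $x,y,z\in X$,
$$D(z,x)=D(z,y)+D(y,x)+\langle g'(y)-g'(x),z-y\rangle, \tag{2}$$
and, for $z\in C$,
$$D(z,\Pi_Cx)+D(\Pi_Cx,x)\le D(z,x). \tag{3}$$
If $M$ is a closed linear subspace, then
$$y=\Pi_{z+M}x\iff y\in z+M\ \text{ and }\ g'(y)-g'(x)\in M^\perp, \tag{4}$$
and (3) is an equality for $C=z+M$.

**Proposition 2.1.** *Let $g$ be a kernel and $\varphi$ a gauge. Suppose that for every $z\in X$ there are $c,\sigma>0$ such that*
$$(1+\|x\|)\,\|g'(x+e)-g'(x)\|\le c\,(1+D(z,x))\,\varphi(\|e\|)\qquad(x\in X,\ \|e\|\le\sigma). \tag{5}$$
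*Then every $\varphi$-orbit $\{x_n\}$ is bounded, $\{D(z,x_n)\}$ converges for each $z\in\bigcap C_n$, and $\sum D(\Pi_{C_n}x_n,x_n)<\infty$.*

**Proof.** Put $y_n=\Pi_{C_n}x_n$ and $e_n=x_{n+1}-y_n$. Fix $z\in\bigcap C_n$ and let $a_n=1+D(z,x_n)$. By (2),
$$D(z,x_{n+1})\le D(z,y_n)+\|g'(y_n+e_n)-g'(y_n)\|\,\|z-x_{n+1}\|.$$
For large $n$ we have $\|e_n\|\le\min\{1,\sigma\}$, and so $\|z-x_{n+1}\|\le(1+\|z\|)(1+\|y_n\|)$. Then (5) and (3) give
$$a_{n+1}\le\big(1+c(1+\|z\|)\varphi(\|e_n\|)\big)\big(a_n-D(y_n,x_n)\big).$$
The product of the first factors converges by (1). Therefore $\{a_n\}$ converges and $\sum D(y_n,x_n)<\infty$. In particular, the orbit lies in a Bregman ball. $\square$

The next proof uses an averaging of norms of Asplund's type (cf. [12]).

**Proposition 2.2.** *If $X$ is $\varphi$-smoothable, then it has an equivalent uniformly convex norm whose square is a kernel satisfying (5).*

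**Proof.** We may assume that the given norm has $\rho(t)\le ct\varphi(t)$ on $(0,1]$. Let $\mathcal N$ consist of the squares $N$ of equivalent norms for which there is a constant $c_N\geq1$ with
$$N(x+e)+N(x-e)-2N(x)\le c_N(1+\|x\|)\,\|e\|\,\varphi(\|e\|)\qquad(x\in X,\ \|e\|\le1). \tag{6}$$

We first check that $\|\cdot\|^2\in\mathcal N$. Write $a=\|x+e\|$, $b=\|x-e\|$ and $s=\|x\|$. If $\|e\|>s$, then $a^2+b^2\le8\|e\|^2$. If $0<\|e\|\le s$, then
$$a^2+b^2-2s^2=\tfrac12(a+b-2s)(a+b+2s)+\tfrac12(a-b)^2\le6s^2\rho(\|e\|/s)+2\|e\|^2 .$$
Since $s\varphi(\|e\|/s)\le\max\{1,s\}\varphi(\|e\|)$ and $\varphi(1)\|e\|\le\varphi(\|e\|)$, we obtain (6).

The space $X$ is uniformly smooth, so it has an equivalent uniformly convex norm [14]. Let $N$ be its square and put
$$N_k(x)=\min_{y\in X}\{N(x-y)+k\|y\|^2\},\qquad k\ge1.$$
Each $N_k$ is the square of an equivalent norm, and $N_k\le N$. The minimizer $y$ satisfies $k\|y\|^2\le N(x)$, so $N_k\to N$ uniformly on bounded sets. From $N_k(x\pm e)\le N(x-y)+k\|y\pm e\|^2$ we get $N_k\in\mathcal N$. Hence
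$$g=\sum_k2^{-k}c_{N_k}^{-1}N_k\in\mathcal N .$$

Suppose that $g(x_n)+g(y_n)-2g(\frac{x_n+y_n}2)\to0$ for two bounded sequences. Then the same holds for each $N_k$, hence for $N$, and so $x_n-y_n\to0$. Thus $\sqrt g$ is a uniformly convex norm. By (6), $g$ is Fréchet differentiable. The inequalities
$$D(y,x)\ge g(x)+g(y)-2g\big(\tfrac{x+y}2\big),\qquad D(z,x)\ge\big(\sqrt{g(z)}-\sqrt{g(x)}\big)^2$$
show that $g$ is a kernel and that $(1+\|x\|)^2\le c_z(1+D(z,x))$ for some $c_z$.

Finally, let $\|v\|=\|e\|\le1/2$. By convexity and (6),
$$\langle g'(x+e)-g'(x),v\rangle\le D(x+e+v,x)\le4c_g(1+\|x\|)\,\|e\|\,\varphi(\|e\|).$$
Therefore $\|g'(x+e)-g'(x)\|\le4c_g(1+\|x\|)\varphi(\|e\|)$, and (5) follows. $\square$

## 3. Spaces without a smooth norm

Fix a gauge $\varphi$ and put $\psi(t)=t\varphi^{-1}(t)$. This function is increasing, and it is $O(t^2)$ on bounded intervals because $\varphi^{-1}$ is convex.

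A *dyadic martingale* in a Banach space $Z$ is a finite sequence $M_0,\dots,M_n$, where $M_0$ is constant,
$$M_k=M_{k-1}+\omega_kd_k(\omega_1,\dots,\omega_{k-1}),$$
and the $\omega_k$ are independent symmetric signs. We say that $Z$ has *property (B)* if, for some $\varepsilon>0$, the numbers $\mathbb E\sum_k\psi(\varepsilon\|d_k\|)$ are bounded over all dyadic martingales with values in the unit ball of $Z$. By scaling, if $Z$ fails (B), then these numbers are unbounded for every $\varepsilon>0$, even for martingales confined to an arbitrarily small ball around $0$.

The following lemma is a version of Pisier's renorming argument [23].

**Lemma 3.1.** *If a space isomorphic to a closed subspace of finite codimension in $X^*$ has property (B), then $X$ is $\varphi$-smoothable.*

**Proof.** Property (B) is preserved by isomorphisms and by finite direct sums. Euclidean spaces have it, since martingale differences are orthogonal and $\psi(t)=O(t^2)$. Consequently $X^*$ has (B), say with the number $\varepsilon$ and the bound $A>0$.

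Let $B$ be the closed unit ball of $X^*$. For $\xi\in B$, let $u(\xi)$ be the supremum of $\mathbb E\sum\psi(\varepsilon\|d_k\|)$ over the dyadic martingales in $B$ starting at $\xi$. Then $u$ is even and $0\le u\le A$. Joining two martingales by an initial step gives
$$u(\xi)\ge\psi(\varepsilon\|d\|)+\tfrac12\big(u(\xi+d)+u(\xi-d)\big)\qquad(\xi\pm d\in B).$$
The function $f=A-u+4A\|\cdot\|$ is therefore bounded and midpoint convex on $B$. Hence it is convex and Lipschitz on $\frac34B$, with a constant $L$ which we take at least $4\psi(\varepsilon/2)$.

The set $Q=\{f\le2A\}$ satisfies $\frac14B\subseteq Q\subseteq\frac12B$, so it is the unit ball of an equivalent norm. If $\xi\pm d\in Q$, then $f(\xi)\le2A-\psi(\varepsilon\|d\|)$, and thus $\xi+L^{-1}\psi(\varepsilon\|d\|)B\subseteq Q$. It follows that the modulus of convexity $\delta_Q$ of the new norm satisfies
$$\delta_Q(t)\ge2L^{-1}\psi(\varepsilon t/8)\ge ct\,\varphi^{-1}(ct)$$
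for some $c>0$.

By reflexivity, this norm is dual to an equivalent norm on $X$. Lindenstrauss' formula [20, Section 1.e] gives the modulus of smoothness of the latter:
$$\rho(\tau)=\sup_{0\le t\le2}\{\tau t/2-\delta_Q(t)\}.$$
The expression in braces can be positive only if $t<c^{-1}\varphi(\tau/(2c))$. Hence $\rho(\tau)=O(\tau\varphi(\tau))$. $\square$

We call $g$ *strongly convex on bounded sets* if, on each bounded set, $D(y,x)\ge\kappa\|y-x\|^2$ for some $\kappa>0$.

In the next statement, the passage from $p_j$ to $q_j$ represents an error. The passage from $q_j$ to $p_{j+1}$ is an exact Bregman projection onto a half-space containing $z$. The difficulty is that a single $z$ must serve for all the steps. We overcome it by finding one direction in which the conjugate of the kernel is nearly affine, on average, along an entire segment.

**Proposition 3.2.** *Suppose that $X$ is not $\varphi$-smoothable. Let $g$ be a kernel, $Y$ a closed subspace of finite codimension, $z_0\in X$, $w\in z_0+Y$ and $\delta\in(0,1)$. Then there are points $z,p_1,q_1,\dots,p_J,q_J$ in $z_0+Y$ such that*

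*(i) $\|z-z_0\|\le\delta$, $\|p_1-z_0\|\le\delta$ and $\|q_J-w\|\le\delta$;*

*(ii) $\sum_{j=1}^J\varphi(\|q_j-p_j\|)\le\delta$;*

*(iii) $\langle g'(p_{j+1})-g'(q_j),z-p_{j+1}\rangle>0$ for $1\le j<J$.*

*If $\varphi(t)=t$ and $g$ is strongly convex on bounded sets, we can also arrange that*

*(iv) the restriction of $g'(p_{j+1})-g'(q_j)$ to $Y$ is the same for all $j<J$.*

**Proof.** After a translation, $z_0=0$. Let $h$ be the restriction of $g$ to $Y$, let $G=h^*$ be its Fenchel conjugate on $Y^*$, and let $\Omega=\operatorname{int}\operatorname{dom}G$. Since $h$ is totally convex, [8, Proposition 3.4] shows that, for each $y\in Y$, the point $h'(y)$ lies in $\Omega$ and $G$ is Fréchet differentiable there with derivative $y$. Conversely, $G$ is subdifferentiable on $\Omega$, so by reflexivity each point of $\Omega$ has the form $h'(y)$. Thus $G':\Omega\to Y$ is continuous and inverse to $h'$.

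*Step 1: a neighborhood of a dual segment.* Put $u=h'(w)-h'(0)$ and $\xi(t)=h'(0)+tu$ for $t\in[0,1]$. This segment lies in the convex set $\Omega$, and its image $\Gamma$ under $G'$ is compact. Define
$$R=2+\|u\|+\max_{y\in\Gamma}\|y\|,\qquad\theta=\frac{\delta}{4R}.$$
By compactness there is $\sigma\in(0,1)$ such that
$$\xi(t)+m\in\Omega,\quad\|G'(\xi(t)+m)-G'(\xi(t))\|\le\delta/8\qquad(t\in[0,1],\ \|m\|\le2\sigma). \tag{7}$$
The derivative $G'$ is bounded on this bounded convex neighborhood of the segment. Hence $|G|\le b$ there, for some $b$.

Let $Z\subseteq Y^*$ be the annihilator of a finite $\delta/8$-net of $\Gamma$. By (7),
$$|\langle d,G'(\xi(t)+m)\rangle|\le\tfrac\delta4\|d\|\qquad(d\in Z,\ t\in[0,1],\ \|m\|\le2\sigma). \tag{8}$$
The space $Z$ is isomorphic to a closed subspace of finite codimension in $X^*$. By Lemma 3.1, it fails (B).

*Step 2: the direction.* For $m,d\in Z$ with $\|m\pm d\|\le\sigma$, put
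$$\Delta_{m,d}(t)=G(\xi(t)+m+d)+G(\xi(t)+m-d)-2G(\xi(t)+m)\ge0 .$$
For a dyadic martingale in the ball of radius $\sigma$ of $Z$, telescoping gives
$$\mathbb E\sum_k\Delta_{M_{k-1},d_k}(t)=2\,\mathbb E\,G(\xi(t)+M_n)-2G(\xi(t)+M_0)\le4b$$
for every $t$. We integrate this inequality over $[0,1]$. Fix $0<\varepsilon\le\delta\theta/(2R)$. Since $\mathbb E\sum\psi(\varepsilon\|d_k\|)$ can be arbitrarily large, there are $m,d\in Z$ with $d\ne0$ and $\|m\pm d\|\le\sigma$ for which $\Delta=\Delta_{m,d}$ satisfies
$$\int_0^1\Delta(t)\,dt\le\frac\theta\varepsilon\,\psi(\varepsilon\|d\|)=\theta\|d\|\,\varphi^{-1}(\varepsilon\|d\|).$$

Let $J$ be the least integer with $J\geq R/(\theta\|d\|)$. Then
$$J\|d\|\le2R/\theta,\qquad\|u\|/J\le\theta\|d\|\le\sigma. \tag{9}$$
Averaging over $t_1\in[0,1/J]$, we find a grid $t_j=t_1+(j-1)/J$ with
$$\frac1J\sum_{j=1}^J\Delta(t_j)\le\theta\|d\|\,\varphi^{-1}(\varepsilon\|d\|). \tag{10}$$

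*Step 3: the errors.* Put $\xi_j=\xi(t_j)+m$ and $p_j=G'(\xi_j)$. Since $G(\xi_j-d)\ge G(\xi_j)-\langle d,p_j\rangle$, we have
$$G(\xi_j+d)-G(\xi_j)-\langle d,p_j\rangle\le\Delta(t_j). \tag{11}$$
Thus $p_j$ is a $\Delta(t_j)$-subgradient of $G$ at $\xi_j+d$.

The Brøndsted–Rockafellar theorem [6] says that, if $p$ is an $\eta$-subgradient of $G$ at $\zeta$ and $\lambda>0$, then there are $\zeta'$ and $q\in\partial G(\zeta')$ with $\|\zeta'-\zeta\|\le\lambda$ and $\|q-p\|\le\eta/\lambda$. For $j<J$ we apply it with $\lambda=\theta\|d\|$ and obtain $q_j\in Y$ such that
$$h'(q_j)=\xi_j+d+e_j,\qquad\|e_j\|\le\theta\|d\|,\qquad\|q_j-p_j\|\le\frac{\Delta(t_j)}{\theta\|d\|}.$$
Set $q_J=p_J$. The concavity of $\varphi$, (10) and (9) yield
$$\sum_j\varphi(\|q_j-p_j\|)\le J\,\varphi\Big(\frac1J\sum_j\frac{\Delta(t_j)}{\theta\|d\|}\Big)\le J\varepsilon\|d\|\le\delta,$$
which is (ii).

*Step 4: the point $z$.* Choose $v\in Y$ with $\|v\|=1$ and $\langle d,v\rangle=\|d\|$, and let $z=-\delta v$. The points $\xi_1$ and $\xi_J$ are within $2\sigma$ of $\xi(0)$ and $\xi(1)$, respectively. So (7) gives (i). For $j<J$ we have
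$$h'(p_{j+1})-h'(q_j)=-d+u/J-e_j \tag{12}$$
and $\|z-p_{j+1}\|\le R$. By (8) and (9),
$$\langle h'(p_{j+1})-h'(q_j),z-p_{j+1}\rangle\ge\big(\delta-\tfrac\delta4-2\theta R\big)\|d\|=\tfrac\delta4\|d\|>0 .$$
This proves (iii).

*Step 5: the strongly convex case.* Let $\varphi(t)=t$, and let $\kappa$ be a constant of strong convexity on the ball of radius $R$. In Step 3 take instead $q_j=G'(\xi_j+d)$ for $j<J$. Then $e_j=0$, so (12) gives (iv), and Step 4 is unchanged. The left side of (11) now equals $D(p_j,q_j)$, whence $\kappa\|q_j-p_j\|^2\le\Delta(t_j)$. By the Cauchy–Schwarz inequality, (10) and (9),
$$\sum_j\|q_j-p_j\|\le J\|d\|\,(\theta\varepsilon/\kappa)^{1/2}\le2R\,\big(\varepsilon/(\theta\kappa)\big)^{1/2}.$$
The numbers $R,\theta,\kappa$ do not depend on $\varepsilon$, so (ii) holds if $\varepsilon$ is chosen small enough. $\square$

## 4. Products of Bregman projections onto affine subspaces

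We now replace the half-spaces implicit in Proposition 3.2 by two or three affine subspaces. Let $g$ be a kernel, fix $z\in X$, and write $P_M=\Pi_{z+M}$.

For a finite dimensional subspace $E$ and $\alpha>0$, the set
$$K=\{x\in z+E:D(z,x)\le\alpha\} \tag{13}$$
is compact. By (3), it is invariant under $P_M$ for every subspace $M\subseteq E$. For sequences in $K$, compactness and strict convexity show that $D(y_n,x_n)\to0$ implies $y_n-x_n\to0$. We denote the uniform distance between continuous self-maps of $K$ by $\|S-T\|_K$. Composition is continuous for this distance.

**Lemma 4.1.** *(i) Let $M(\lambda)\subseteq E$ have a basis which depends continuously on a finite dimensional parameter $\lambda$. Then each $P_{M(\lambda)}$ is continuous on $K$, and $\lambda\mapsto P_{M(\lambda)}$ is continuous for $\|\cdot\|_K$.*

*(ii) If $M,N\subseteq E$ are subspaces, then $\|(P_MP_N)^n-P_{M\cap N}\|_K\to0$.*

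**Proof.** (i) Let $\lambda_n\to\lambda$ and $x_n\to x$ in $K$. Every cluster point of $\{P_{M(\lambda_n)}x_n\}$ satisfies (4) for $M(\lambda)$ and $x$. Hence $(\lambda,x)\mapsto P_{M(\lambda)}x$ is jointly continuous, which suffices since $K$ is compact.

(ii) The pointwise statement is classical [5], and we recall the argument. Let $v=P_{M\cap N}x$, and let $\{x_n\}$ be obtained from $x$ by applying $P_N$ and $P_M$ alternately. By (3), $D(v,x_n)$ decreases and $D(x_{n+1},x_n)\to0$. Hence all cluster points of $\{x_n\}$ lie in $z+(M\cap N)$. Since $g'(x_n)-g'(x)\in(M\cap N)^\perp$, they all equal $v$ by (4).

Thus the continuous functions $x\mapsto D(P_{M\cap N}x,(P_MP_N)^nx)$ decrease to $0$ on $K$. By Dini's theorem the convergence is uniform. $\square$

**Lemma 4.2.** *Let $F$ be a subspace with $2\le\dim F<\infty$, and let $p,q\in z+F$ satisfy $D(z,p)\le D(z,q)$. Then $p$ is a limit of points $P_{L_n}\cdots P_{L_1}q$, where the $L_k$ are one dimensional subspaces of $F$.*

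**Proof.** The function $v\mapsto D(z,P_{\mathbb Rv}q)$ is continuous on the unit sphere of $F$, which is connected. It takes the value $D(z,q)$ when $q\in z+\mathbb Rv$, and the value $0$ when $\langle g'(q)-g'(z),v\rangle=0$. After one projection we may therefore assume that $D(z,q)=D(z,p)=\alpha$. The case $\alpha=0$ is trivial, so let $\alpha>0$.

Take a Lipschitz path $v(t)$, $0\le t\le1$, on the unit sphere of $F$, from the direction of $q-z$ to that of $p-z$. Given $n$, put $v_k=v(k/n)$, $x_0=q=z+s_0v_0$ and
$$x_k=P_{\mathbb Rv_k}x_{k-1}=z+s_kv_k,\qquad 1\le k\le n.$$
These points lie in the set (13) with $E=F$. Since $g'$ is uniformly continuous on bounded subsets of $z+F$,
$$D(x_k,x_{k-1})\le D(z+s_{k-1}v_k,\;z+s_{k-1}v_{k-1})=o(1/n)$$
uniformly in $k$. Equality in (3) gives $D(z,x_k)=\alpha-o(1)$ uniformly in $k$.

Consequently, for large $n$, the $|s_k|$ are bounded away from $0$, while $\max_k|s_k-s_{k-1}|\to0$. As $s_0>0$, all the $s_k$ are positive. So $x_n$ lies on the ray from $z$ through $p$. By strict convexity, $D(z,\cdot)$ is strictly increasing along this ray, and hence $x_n\to p$. $\square$

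The next two lemmas share the following data:

- finite dimensional subspaces $U_1,\dots,U_r$ with $\bigcap U_i=\{0\}$;
- an infinite dimensional subspace $Y$ with $Y\cap\sum U_i=\{0\}$;
- points $p_1,q_1,\dots,p_J,q_J\in z+Y$ satisfying (iii) of Proposition 3.2.

We put $p_{J+1}=z$ and choose a subspace $F\subseteq Y$, with $2\le\dim F<\infty$, such that $z+F$ contains all these points. We shall use the identity
$$\bigcap_i(A_i+B_i)=\bigcap_iA_i+\bigcap_iB_i, \tag{14}$$
valid for subspaces $A_i\subseteq\sum_l U_l$ and $B_i\subseteq Y$.

The two successive perturbations in the next proof come from [16] and [22]; compare [17, Lemmas 2.1 and 2.2].

**Lemma 4.3.** *Let $r=3$ and $\varepsilon>0$. There are finite dimensional subspaces $V_i\subseteq Y$ such that the spaces $M_i=U_i+V_i$ have intersection $\{0\}$ and, for each $j\le J$, some finite product $T_j$ of the maps $P_{M_1},P_{M_2},P_{M_3}$ satisfies $\|T_jq_j-p_{j+1}\|<\varepsilon$.*

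**Proof.** By (2) and (iii), $D(z,p_{j+1})\le D(z,q_j)$ for $j<J$, and this is obvious for $j=J$. Lemma 4.2 provides lines $L_k=\mathbb Ra_k\subseteq F$, $1\le k\le m$, such that each $q_j$ is taken within $\varepsilon/2$ of $p_{j+1}$ by a product of the $P_{L_k}$.

Choose $e_1,f_1,\dots,e_m,f_m\in Y$ linearly independent modulo $F$. Let $E$ be spanned by these vectors, $F$ and the $U_i$. Take $\alpha$ so large that $K$ contains all the $q_j$. It suffices to approximate every $P_{L_k}$ uniformly on $K$ within a prescribed $\eta>0$.

Put $M_3=U_3+F$ and
$$b_k=a_k+\lambda_ke_k,\qquad N_k=(U_1\cap U_2)+\operatorname{span}\{b_1,\dots,b_k\}.$$
We choose nonzero $\lambda_1,\dots,\lambda_m$ in this order. Suppose that the first $k-1$ are fixed. Then $b_1,\dots,b_k$ are linearly independent for every value of $\lambda_k$. When $\lambda_k=0$, (14) gives $N_k\cap M_3=L_k$, so by Lemma 4.1(ii) there is $n_k$ with
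$$\|(P_{M_3}P_{N_k})^{n_k}-P_{L_k}\|_K<\eta. \tag{15}$$
By Lemma 4.1(i), this remains true for a small $\lambda_k\ne0$, which we fix.

Next choose $\eta'>0$ so that all the inequalities (15) persist when each $P_{N_k}$ is replaced by a continuous self-map of $K$ within $\eta'$ of it. Put
$$M_1=U_1+\operatorname{span}\{b_1,\dots,b_m\},\qquad M_2=U_2+\operatorname{span}\{b_1+\mu_1f_1,\dots,b_m+\mu_mf_m\}.$$
We start with all $\mu_k=0$ and make $\mu_m,\dots,\mu_1$ nonzero in this order. When $\mu_1=\dots=\mu_k=0$ and the remaining ones are nonzero, (14) gives $M_1\cap M_2=N_k$. Hence there is $l_k$ with
$$\|(P_{M_1}P_{M_2})^{l_k}-P_{N_k}\|_K<\eta'.$$
Take $\mu_k\ne0$ so small that this inequality and those already obtained for $k+1,\dots,m$ remain true.

At the end, $M_1\cap M_2=U_1\cap U_2$, and so $M_1\cap M_2\cap M_3=\{0\}$. Substituting $(P_{M_1}P_{M_2})^{l_k}$ for $P_{N_k}$ in (15) completes the proof. $\square$

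**Lemma 4.4.** *Let $r=2$ and $\varepsilon>0$, and suppose that (iv) of Proposition 3.2 holds as well. There are finite dimensional subspaces $V_1,V_2\subseteq Y$ such that the spaces $M_i=U_i+V_i$ have intersection $\{0\}$ and, for each $j\le J$, some positive power $T_j$ of $P_{M_1}P_{M_2}$ satisfies $\|T_jq_j-p_{j+1}\|<\varepsilon$.*

**Proof.** Let $a$ be the common restriction to $F$ of the functionals $g'(p_{j+1})-g'(q_j)$, $j<J$, and let $H=\ker a\subseteq F$. Choose $e\in Y\setminus F$ and an injective linear map $A:F\to Y$ whose range meets $F+\mathbb Re$ only at $0$. Put
$$M_1=U_1+F,\qquad M_2(\lambda,\mu)=U_2+\{y+\lambda\langle a,y\rangle e+\mu Ay:y\in F\}.$$
Take $E$ containing all these spaces and $K$ containing all the $q_j$. Write $S_\lambda=P_{M_1}P_{M_2(\lambda,0)}$. By (14), $M_1\cap M_2(\lambda,0)$ equals $F$ for $\lambda=0$ and $H$ for $\lambda\ne0$.

Fix $j<J$ and abbreviate $q=q_j$, $p=p_{j+1}$. We claim that
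$$\inf_{n\ge1}\|S_\lambda^nq-p\|\to0\qquad\text{as }\lambda\to0,\ \lambda\neq0. \tag{16}$$

Given $\eta>0$, Lemma 4.1 provides $k$ such that $\|S_\lambda^k-P_F\|_K<\eta$ for all small $\lambda$. For such a $\lambda\ne0$, let $x_n=S_\lambda^{kn}q$. Each $x_n$ is within $\eta$ of $K\cap(z+F)$, where $P_F$ is the identity. Since $P_F$ is uniformly continuous on $K$, we get $\|x_{n+1}-x_n\|\le\beta(\eta)$, where $\beta$ does not depend on $n$ or $\lambda$, and $\beta(\eta)\to0$ as $\eta\to0$. Moreover, $x_n\to P_Hq$ and $g'(x_n)-g'(q)\in H^\perp$.

The functional $\hat a=g'(p)-g'(q)$ vanishes on $H$. Strict monotonicity and (iii) give
$$\langle\hat a,q\rangle<\langle\hat a,p\rangle<\langle\hat a,z\rangle=\langle\hat a,P_Hq\rangle .$$
Hence $|\langle\hat a,x_n-p\rangle|\le\|\hat a\|\beta(\eta)$ for some $n\ge1$. Let $\bar x\in K$ be any cluster point of points selected in this way as $\eta\to0$. Then $\bar x\in z+F$ and $\langle\hat a,\bar x-p\rangle=0$, so $\bar x-p\in H$. Also $g'(\bar x)-g'(p)\in H^\perp$. Strict monotonicity forces $\bar x=p$, and (16) follows.

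Now fix $\lambda\ne0$ and positive integers $n_j$ with $\|S_\lambda^{n_j}q_j-p_{j+1}\|<\varepsilon$ for all $j<J$. By Lemma 4.1(i), these inequalities persist when $M_2(\lambda,0)$ is replaced by $M_2=M_2(\lambda,\mu)$ with a small $\mu\ne0$. Then $M_1\cap M_2=\{0\}$, and Lemma 4.1(ii) gives $(P_{M_1}P_{M_2})^nq_J\to z=p_{J+1}$. $\square$

A *loop at $z$* for closed subspaces $M_1,\dots,M_r$ consists of points $x_0=z,x_1,\dots,x_N=z$ and a word $(i_0,\dots,i_{N-1})$ in the letters $1,\dots,r$. Its *cost* is
$$\sum_{n<N}\varphi\big(\|x_{n+1}-\Pi_{z+M_{i_n}}x_n\|\big),$$
and its *height* is $\max_{0<n<N}\|x_n\|$. When $r=2$, we require the word to be $(2,1,\dots,2,1)$.

**Proposition 4.5.** *Suppose that $X$ is not $\varphi$-smoothable and that $g$ is a kernel. Assume either that $r=3$, or that $r=2$, $\varphi(t)=t$ and $g$ is strongly convex on bounded sets. Let $U_1,\dots,U_r$ be finite dimensional subspaces with intersection $\{0\}$, and let $Y$ be a closed subspace of finite codimension with $Y\cap\sum U_i=\{0\}$.*

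*Then, for any $z_0\in X$ and $\eta,R>0$, there are a point $z$ with $\|z-z_0\|\le\eta$ and finite dimensional subspaces $V_i\subseteq Y$ such that the spaces $U_i+V_i$ have intersection $\{0\}$ and admit a loop at $z$ of cost less than $\eta$ and height greater than $R$.*

**Proof.** Choose $w\in z_0+Y$ with $\|w\|>R+1$, and $\delta\in(0,1)$ with $\varphi(2\delta)+\delta<\eta$. Apply Proposition 3.2. Then choose $\varepsilon>0$ with $\varphi(2\delta)+\delta+J\varphi(\varepsilon)<\eta$, and apply Lemma 4.3 or Lemma 4.4.

Put $q_0=q_{J+1}=z$ and $T_0=P_{M_1}P_{M_2}$. For $j=0,\dots,J$ in turn, start at $q_j$, perform exactly the projections which make up $T_j$, and replace the last point by $q_{j+1}$. This produces a loop through $q_J$, and $\|q_J\|>R$. By subadditivity, its cost is at most
$$\varphi(\|p_1-z\|)+\sum_{j=1}^J\varphi(\|q_j-p_j\|)+J\varphi(\varepsilon)<\eta.\qquad\square$$

## 5. Stability and instability of successive Bregman projections

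It remains to place infinitely many loops in the same two or three affine subspaces. We call a sequence in $\{1,2,3\}$ *universal* if it contains every finite word as a block of consecutive terms. A sequence of independent, uniformly distributed indices is universal with probability one.

**Theorem 5.1.** *Let $\varphi$ be a gauge such that $X$ is not $\varphi$-smoothable, and let $g$ be any kernel on $X$.*

*(i) For each $z$ in a dense subset of $X$, there are closed affine subspaces $A_1,A_2,A_3$ with $A_1\cap A_2\cap A_3=\{z\}$ and the following property. For every universal sequence $\{i_n\}$ and every $\delta>0$, there is an unbounded sequence $\{x_n\}$ with $x_0=z$ and*
$$\sum_{n=0}^\infty\varphi\big(\|x_{n+1}-\Pi_{A_{i_n}}x_n\|\big)<\delta .$$

*(ii) If $\varphi(t)=t$ and $g$ is strongly convex on bounded sets, the same holds for two closed affine subspaces with $A_1\cap A_2=\{z\}$ and the alternating sequence $2,1,2,1,\dots$.*

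**Proof.** Let $r=3$ in case (i) and $r=2$ in case (ii). Fix $z_0\in X$ and $\sigma_0>0$. We construct points $z_j$, numbers $\sigma_j>0$, finite dimensional subspaces $U_1^j,\dots,U_r^j$ with intersection $\{0\}$, and closed subspaces $Y_j$ of finite codimension. With $E_j=\sum_iU_i^j$, they will satisfy
$$\|x\|\le2\|x+y\|\qquad(x\in E_j,\ y\in Y_j). \tag{17}$$
We begin with $U_i^0=\{0\}$ and $Y_0=X$.

*The inductive step.* Given the objects with index $j-1$, Proposition 4.5 provides:

- a point $z_j$ with $\|z_j-z_{j-1}\|\le\sigma_{j-1}/2$;
- subspaces $U_i^j=U_i^{j-1}+V_i$ with $V_i\subseteq Y_{j-1}$ and $\bigcap_iU_i^j=\{0\}$;
- a loop $x_0,\dots,x_N$ at $z_j$ for these subspaces, of cost less than $2^{-j}$ and height greater than $j$.

Let $(i_0,\dots,i_{N-1})$ be the word of this loop, and put $y_n=\Pi_{z_j+U^j_{i_n}}x_n$. Choose finitely many functionals $f_l$ of norm one with $\max_l|\langle f_l,x\rangle|\ge\|x\|/2$ on $E_j$. Let $Y_j$ consist of the vectors of $Y_{j-1}$ annihilated by all the $f_l$ and by all the functionals $g'(y_n)-g'(x_n)$. Then (17) holds.

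We show that the loop survives all later changes. Let $W_1,\dots,W_r$ be any closed subspaces with
$$U_i^j\subseteq W_i\subseteq U_i^j+Y_j, \tag{18}$$
and let $z\in X$. Since $g'(y_n)-g'(x_n)\in W_{i_n}^\perp$, it follows from (4) that $x_n$ and $y_n$ have the same projection $y_n'$ onto $z+W_{i_n}$. This affine subspace contains $y_n+z-z_j$. Therefore
$$D(y_n',y_n)\le D(y_n+z-z_j,\,y_n).$$
By total convexity at $y_n$, we conclude that $y_n'\to y_n$ as $z\to z_j$, uniformly over all choices in (18).

Hence there is $\sigma_j\in(0,\sigma_{j-1}/2]$ with the following property. Whenever $\|z-z_j\|\le\sigma_j$ and (18) holds, the points $z,x_1,\dots,x_{N-1},z$, with the same word, form a loop at $z$ for $W_1,\dots,W_r$ of cost less than $2^{-j}$. This completes the step.

*The limit.* The points $z_j$ converge to a point $z$ with $\|z-z_j\|\le\sigma_j$ for all $j\ge0$. As $z_0$ and $\sigma_0$ were arbitrary, the points so obtained are dense in $X$. Let $W_i$ be the closure of $\bigcup_jU_i^j$, and put $A_i=z+W_i$. The spaces $U_i^j+Y_j$ are closed, so (18) holds for every $j$. Thus, for each $j\ge1$, there is a loop at $z$ for $W_1,\dots,W_r$ of cost less than $2^{-j}$ and height greater than $j$.

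To identify the intersection, let $Q_j$ be the linear projection of $E_j\oplus Y_j$ onto $E_j$ along $Y_j$. By (17), $\|Q_j\|\le2$. Hence $Q_jx\to x$ for every $x$ in the closure of $\bigcup_jE_j$. If $x\in\bigcap W_i$, then (18) gives $Q_jx\in\bigcap_iU_i^j=\{0\}$, and so $x=0$. Therefore $\bigcap A_i=\{z\}$.

*The orbit.* Choose $j_0\geq1$ with $\sum_{j\ge j_0}2^{-j}<\delta$. In case (ii), concatenate the loops with $j\ge j_0$. In case (i), every word occurs in $\{i_n\}$ infinitely often, so we can select disjoint successive occurrences of the words of these loops. Follow each loop during its occurrence, and stay at $z$, with no error, at all other times. $\square$

We can now state the characterization announced in the Introduction.

**Theorem 5.2.** *Let $X$ be an infinite dimensional reflexive Banach space and $\varphi$ a gauge. The following conditions are equivalent:*

*(i) $X$ has an equivalent norm with modulus of smoothness $O(t\varphi(t))$ as $t\to0$;*

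*(ii) There is a kernel, which can be taken to be the square of an equivalent norm, such that for any closed convex sets $C_n$ with a common point, every $\varphi$-orbit $\{x_n\}$ is bounded, $x_{n+1}-x_n\to0$, and $\{D(z,x_n)\}$ converges for each $z\in\bigcap C_n$;*

*(iii) There is a kernel such that, for any three closed affine subspaces with a common point, used in any order, every $\varphi$-orbit is bounded.*

**Proof.** For (i) $\Rightarrow$ (ii), combine Propositions 2.1 and 2.2. The relation $x_{n+1}-x_n\to0$ follows from $D(\Pi_{C_n}x_n,x_n)\to0$, uniform convexity and (1). The implication (ii) $\Rightarrow$ (iii) is clear, and (iii) $\Rightarrow$ (i) follows from Theorem 5.1(i). $\square$

In the situation of (ii), if finitely many sets are used cyclically, then the distance from $x_n$ to each of them tends to zero. So every weak cluster point of a $\varphi$-orbit solves the feasibility problem. Let us say that $X$ *tolerates* $\varphi$ when the conditions of Theorem 5.2 hold.

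**Corollary 5.3.** *The space $X$ tolerates some gauge if and only if it is superreflexive. In that case it tolerates $t^s$ for some $s\in(0,1]$.*

**Proof.** A $\varphi$-smoothable space has an equivalent uniformly smooth norm, and so it is superreflexive. Conversely, by Pisier's theorem [23], a superreflexive space has an equivalent norm with $\rho(t)=O(t^{1+s})$ for some $s\in(0,1]$. $\square$

Every reflexive space can be renormed so that the norm and its dual are locally uniformly convex (see [12]). The square of such a norm is a kernel, and its projections enjoy the continuity and stability properties established in [24]. Corollary 5.3 shows that, outside the superreflexive spaces, these properties do not make the iteration stable under any requirement of the form (1).

**Corollary 5.4.** *Let $X=L^p(\mu)$ be infinite dimensional, where $1<p<\infty$, and let $0<s\le1$. Then $X$ tolerates $t^s$ if and only if $s\le\min\{p,2\}-1$. In particular, for $1<p<2$, every kernel on $X$ has unbounded orbits with summable errors.*

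**Proof.** The usual norm has $\rho(t)=O(t^{\min\{p,2\}})$. A space with an equivalent norm satisfying $\rho(t)=O(t^{1+s})$ has type $1+s$, whereas $L^p(\mu)$ has no type greater than $\min\{p,2\}$ (see [20, Section 1.e]). $\square$

**Theorem 5.5.** *The following conditions are equivalent for an infinite dimensional reflexive Banach space $X$:*

*(i) $X$ is isomorphic to a Hilbert space;*

*(ii) There is a kernel, strongly convex on bounded sets, such that alternating projections with summable errors onto any two intersecting closed affine subspaces produce bounded sequences.*

**Proof.** If (i) holds, apply Proposition 2.1 to the square of an equivalent Hilbert norm.

Assume (ii) and let $\varphi(t)=t$, so that $\psi(t)=t^2$. By Theorem 5.1(ii), $X$ is $\varphi$-smoothable, and hence it has type 2. On a small ball around $0$, the kernel is bounded and satisfies
$$g(x+d)+g(x-d)-2g(x)\ge2\kappa\|d\|^2 .$$
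Telescoping along dyadic martingales in this ball shows that $X$ has property (B). By Lemma 3.1, applied to $X^*$, the space $X^*$ is $\varphi$-smoothable. Thus $X^*$ has type 2 and $X$ has cotype 2. By Kwapień's theorem [19], a space of type 2 and cotype 2 is isomorphic to a Hilbert space. $\square$

The functions $\|\cdot\|^s$, $1<s\le2$, on $L^p(\mu)$, $1<p<2$, are strongly convex on bounded sets (see [3, Proposition 2.9]). So Theorem 5.1(ii) applies to them whenever the space is infinite dimensional. For the $p$-th power of the norm of $\ell^p$, the instability can be seen directly. In the example below, all exact orbits converge in norm, and the errors only round small coordinates to zero.

**Proposition 5.6.** *Let $X=\ell^p$, $1<p<2$, and $g=\frac1p\|\cdot\|^p$. For $\beta>0$, consider alternating projections onto two intersecting closed convex sets, with an error of norm at most $n^{-\beta}$ at the $n$-th step.*

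*(i) If $\beta>1/(p-1)$, all such sequences are bounded.*

*(ii) If $\beta<1/(p-1)$, there are two intersecting closed affine subspaces for which every exact sequence converges in norm, while some inexact sequence is unbounded.*

**Proof.** Let $p'=p/(p-1)$. The derivative $g'$ acts on each coordinate by $t\mapsto|t|^{p-1}\operatorname{sgn}t$. Therefore $\|g'(x+e)-g'(x)\|\le2\|e\|^{p-1}$. Young's inequality gives
$$\|x\|^p\le c_p\big(D(z,x)+\|z\|^p\big). \tag{19}$$
Thus (5) holds with $\varphi(t)=t^{p-1}$, and (i) follows from Proposition 2.1.

For (ii), we first work in $\mathbb R^3$. Given $\eta\in(0,1)$ and $R\ge1$, put $\gamma=\eta/(4R)$. For $\lambda>0$ with $\lambda^{p'}\le1/4$, consider the planes
$$A=\{y:y_3=\lambda(\eta-y_1-\gamma y_2)\},\qquad B=\{y:y_3=0\}.$$
Both contain $(\eta,0,0)$. By (4), the projection $y$ of a point $(0,s,0)$, $0\le s\le R$, onto $A$ has positive coordinates, and
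$$y_1^{p-1}=\lambda y_3^{p-1},\qquad y_2^{p-1}=s^{p-1}+\lambda\gamma y_3^{p-1}.$$
Since $y_3\le\lambda\eta$, we have $y_1\le\lambda^{p'}\eta$. The projection of $y$ onto $B$ is $(y_1,y_2,0)$, which we round to $(0,y_2,0)$.

If $y_2\le R$, then $y_3\ge\lambda\eta/2$, and so $y_2^{p-1}-s^{p-1}\ge\gamma(\eta/2)^{p-1}\lambda^p$. Starting from the origin, the second coordinate therefore exceeds $R$ after at most $c\lambda^{-p}$ steps, where $c$ does not depend on $\lambda$. Each error is at most $\lambda^{p'}$. Since $p'>p\beta$, for any given $n_0$ we have
$$\lambda^{p'}\le(n_0+c\lambda^{-p})^{-\beta} \tag{20}$$
when $\lambda$ is small enough.

Now regard $\ell^p$ as the $\ell^p$-sum of copies of $\mathbb R^3$. Take the two affine subspaces whose $k$-th blocks are the planes above, with parameters $R_k=k$, $\eta_k\le2^{-k}$ and $\lambda_k$. They contain the point $z$ with blocks $z^k=(\eta_k,0,0)$. By (4), the projections act block by block.

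Start at $z$ and treat the blocks one after another, projecting exactly in all the other blocks. The $k$-th block stays at $z^k$ until an even step $n_k$ which follows the treatment of the earlier blocks. Choose $\eta_k=\min\{2^{-k},n_k^{-\beta}\}$, round this block to the origin at step $n_k$, and choose $\lambda_k$ according to (20) with $n_0=n_k$. The procedure above then takes the norm beyond $k$ with admissible errors. The resulting sequence is unbounded.

Finally, along an exact sequence $\{x_n\}$, each block $x_n^k$ converges by Lemma 4.1(ii). By (3) and (19),
$$\|x_n^k\|^p\le c_p\big(D(z^k,x_0^k)+\eta_k^p\big),$$
and the right side is summable in $k$. Hence $\{x_n\}$ converges in norm. $\square$

## References

[1] Y. Alber, D. Butnariu: Convergence of Bregman projection methods for solving consistent convex feasibility problems in reflexive Banach spaces, J. Optimization Theory Appl. 92 (1997) 33–61.

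[2] I. Amemiya, T. Ando: Convergence of random products of contractions in Hilbert space, Acta Sci. Math. (Szeged) 26 (1965) 239–244.

[3] C. Bargetz, E. Medjic: On the rate of convergence of iterated Bregman projections and of the alternating algorithm, arXiv:1905.00605 (2019).

[4] H. H. Bauschke, J. M. Borwein: Legendre functions and the method of random Bregman projections, J. Convex Anal. 4 (1997) 27–67.

[5] L. M. Bregman: The relaxation method for finding common points of convex sets and its application to the solution of problems in convex programming, USSR Comput. Math. Math. Phys. 7 (1967) 200–217.

[6] A. Brøndsted, R. T. Rockafellar: On the subdifferentiability of convex functions, Proc. Amer. Math. Soc. 16 (1965) 605–611.

[7] D. Butnariu, A. N. Iusem: Totally Convex Functions for Fixed Points Computation and Infinite Dimensional Optimization, Kluwer, Dordrecht (2000).

[8] D. Butnariu, A. N. Iusem, C. Zălinescu: On uniform convexity, total convexity and convergence of the proximal point and outer Bregman projection algorithms in Banach spaces, J. Convex Anal. 10 (2003) 35–61.

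[9] D. Butnariu, S. Reich, A. J. Zaslavski: Convergence to fixed points of inexact orbits of Bregman-monotone and of nonexpansive operators in Banach spaces, in: Fixed Point Theory and its Applications, Yokohama Publishers, Yokohama (2006) 11–32.

[10] D. Butnariu, S. Reich, A. J. Zaslavski: Stable convergence theorems for infinite products and powers of nonexpansive mappings, Numer. Funct. Anal. Optimization 29 (2008) 304–323.

[11] P. L. Combettes: Quasi-Fejérian analysis of some optimization algorithms, in: Inherently Parallel Algorithms in Feasibility and Optimization and their Applications, Elsevier, Amsterdam (2001) 115–152.

[12] R. Deville, G. Godefroy, V. Zizler: Smoothness and Renormings in Banach Spaces, Longman, Harlow (1993).

[13] J. Eckstein: Approximate iterations in Bregman-function-based proximal algorithms, Math. Program. 83 (1998) 113–123.

[14] P. Enflo: Banach spaces which can be given an equivalent uniformly convex norm, Israel J. Math. 13 (1972) 281–288.

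[15] A. N. Iusem, R. Gárciga Otero: Inexact versions of proximal point and augmented Lagrangian algorithms in Banach spaces, Numer. Funct. Anal. Optimization 22 (2001) 609–640.

[16] E. Kopecká, V. Müller: A product of three projections, Studia Math. 223 (2014) 175–186.

[17] E. Kopecká, A. Paszkiewicz: Strange products of projections, Israel J. Math. 219 (2017) 271–286; arXiv:1508.05029.

[18] R.-P. Kostecki: Vaĭnberg–Brègman relative entropy and quasinonexpansive operators, preprint (2025).

[19] S. Kwapień: Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients, Studia Math. 44 (1972) 583–595.

[20] J. Lindenstrauss, L. Tzafriri: Classical Banach Spaces II, Springer, Berlin (1979).

[21] Q. V. Nguyen: Variable quasi-Bregman monotone sequences, arXiv:1505.04460 (2015).

[22] A. Paszkiewicz: The Amemiya–Ando conjecture falls, arXiv:1203.3354 (2012).

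[23] G. Pisier: Martingales with values in uniformly convex spaces, Israel J. Math. 20 (1975) 326–350.

[24] E. Resmerita: On total convexity, Bregman projections and stability in Banach spaces, J. Convex Anal. 11 (2004) 1–16.

[25] M. V. Solodov, B. F. Svaiter: An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions, Math. Oper. Res. 25 (2000) 214–230.

[26] N. Srebro, K. Sridharan, A. Tewari: On the universality of online mirror descent, Advances in Neural Information Processing Systems 24 (2011).

[27] S. Vansover-Hager, M. Schliserman, O. Schlisselberg, T. Koren: Mirror descent beyond Euclidean stability: An exponential separation in initialization sensitivity, arXiv:2606.11431 (2026).
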